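# Sharp Sample-Size Thresholds for Sample Average Approximation in Alpha-Divergence Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Average Approximation for alpha-divergence variational inference optimizes an importance sampling estimate of the objective, computed on a frozen sample. We ask how large this sample must be for the solution to be accurate. For misspecified product models with $N$ blocks and $e^{cN}$ samples, we find two explicit thresholds in $c$. Above the first, the discretized objective has an accurate local maximizer that attracts the algorithm. Its global maximizer stays inaccurate up to the second, which always exceeds the threshold for importance sampling of the target itself. A constraint on the largest normalized weight closes this gap. The second threshold is exactly where a condition of Bertholom, Roueff and Douc, introduced to keep the iterates bounded, starts to hold at the optimum. For arbitrary targets and finite samples, we show that the same condition, with a logarithmic margin, certifies a clipped version of the solution.

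## 1 INTRODUCTION

**Motivations.** Variational Inference (VI) replaces an intractable posterior by the closest member of a tractable family. For alpha-divergences and exponential families, the Monotonic Algorithm (MA) of [Daudel et al., 2023] does so by repeated moment matching, and it converges geometrically under suitable conditions [Bertholom et al., 2024]. The required moments are rarely available. [Bertholom et al., 2026] estimate them on a single frozen sample, and prove that the resulting Sample Average Approximation (SAA) algorithm converges to a local maximizer of a discretized objective. Their guarantee does not compare this objective with the true one, and their sample size follows a rule of thumb. We ask from which sample size on it is desirable to solve the discretized problem exactly.

**General setting.** Let $p$ be the target, $\mathcal Q=\{q_\eta:\eta\in E\}$ an exponential family of dimension $d$, and $\alpha\in(0,1)$. The goal is to maximize

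$$\ell(\eta)=\int q_\eta^\alpha\,p^{1-\alpha}\,\mathrm d\nu. \tag{1}$$

SAA draws $y_1,\dots,y_n$ from a proposal $q_\diamond\in\mathcal Q$ and maximizes a self-normalized estimate $\hat\ell$ of $\ell$. Let $\Pi_n$ be the sum of the $d$ largest ratios $p(y_i)/q_\diamond(y_i)$, divided by $n$. To keep the iterates bounded, [Bertholom et al., 2026, condition (15)] require the initial point to satisfy

$$\hat\ell(\eta)>\Pi_n^{1-\alpha}. \tag{2}$$

They report that (2) often fails in practice, although the algorithm works. We show that (2) has a statistical meaning: it determines whether the discretized objective overfits.

**Sample sizes in importance sampling.** Importance sampling of a fixed distribution requires about $\exp\mathrm{KL}(p\|q_\diamond)$ samples [Chatterjee and Diaconis, 2018]. The closest result to ours is that of [Beh et al., 2025]. In a spiked Gaussian model, they show that a weighted covariance estimator has a phase transition governed by the dimension times the largest weight, divided by $n$. Neither work optimizes over the distribution being estimated.

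In VI, the effect of dimension on gradient estimators is studied by [Geffner and Domke, 2021, Daudel and Roueff, 2024, Andrade, 2026]. The reparameterized SAA objective is known to degenerate for full-rank Gaussians when there are fewer samples than dimensions [Burroni et al., 2024, Giordano et al., 2024]. In policy optimization, [Metelli et al., 2018] observe that maximizing an importance sampling estimate tends to put all the mass on the best sample. To our knowledge, the sample size at which this collapse stops has not been determined for the alpha-divergence objective.

**Theoretical guarantees.** Our main results concern $N$ independent copies of a misspecified model, with $n=\lceil e^{cN}\rceil$. We identify two constants $c_{\rm loc}<c_{\rm glob}$.

- The excess divergence of the global maximizer of $\hat\ell$ tends to zero if $c>c_{\rm glob}$ and to infinity if $c<c_{\rm glob}$ (Theorem 2).
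- As soon as $c>c_{\rm loc}$, a well-initialized SAA algorithm is accurate, and so is global maximization under a bound on the largest weight. Below $c_{\rm loc}$, generically, no critical point is accurate (Theorems 2 and 3).

We impose no compactness on the parameter space, and the importance weights may have infinite variance. A finite-sample result (Theorem 1) covers every target.

## 2 FRAMEWORK

### 2.1 General setting

Let $\nu$ be a $\sigma$-finite measure on a measurable space $\mathsf Y$, and let $p>0$ be a probability density with respect to $\nu$. The normalization is only a convenience, since rescaling $p$ changes none of the procedures below. We identify densities with the corresponding measures, and write $\mu g$ or $\mu(g)$ for $\int g\,\mathrm d\mu$. The Rényi divergence of order $s\ne1$ is

$$D_s(a\|b)=\frac1{s-1}\ln\int a^sb^{1-s}\,\mathrm d\nu .$$

### 2.2 Exponential families

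**Key definitions.** The family $q_\eta=\exp(\langle\eta,S\rangle-A(\eta))$, with $S:\mathsf Y\to\mathsf H=\mathbb R^d$, is minimal, and its natural parameter space $E$ is open. Fix $\eta_\diamond\in E$, and set

$$q_\diamond=q_{\eta_\diamond},\qquad P=q_\diamond\nu,\qquad w=p/q_\diamond,\qquad e_\eta=\exp\langle\eta-\eta_\diamond,S\rangle\quad(\eta\in\mathsf H).$$

For $\eta\in E$, let $f_\eta=q_\eta/q_\diamond=e_\eta/Pe_\eta$. For $g\ge0$ with $0<Pg<\infty$, define

$$\mathcal L(g)=\frac{P(g^\alpha w^{1-\alpha})}{(Pg)^\alpha}. \tag{3}$$

Then $\ell(\eta)=\mathcal L(e_\eta)$ on $E$. We put $\ell=0$ outside $E$, so that returning an improper parameter counts as a failure.

### 2.3 Alpha-divergence minimization algorithm

For $\beta\in\{\alpha,1\}$, let $\mathbf m_\beta(\eta)$ and $\mathbf v_\beta(\eta)$ be the mean and covariance of $S$ under $\pi_{\beta,\eta}\propto q_\eta^\beta p^{1-\beta}$. On $E$,

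$$\nabla\ln\ell=\alpha(\mathbf m_\alpha-\mathbf m_1),\qquad \nabla^2\ln\ell=\alpha(\alpha\mathbf v_\alpha-\mathbf v_1). \tag{4}$$

With unit step-size, the MA iterates the map $\mathcal M=\mathbf m_1^{-1}\circ\mathbf m_\alpha$. This map is well defined by fact (F2) of Appendix A.

## 3 DISCRETIZED PROBLEM

**Discretized objective.** Let $P_n$ be the empirical measure of independent draws $y_1,\dots,y_n$ from $P$. The objective of [Bertholom et al., 2026] is

$$\hat\ell(\eta)=\frac{P_n(e_\eta^\alpha w^{1-\alpha})}{(P_ne_\eta)^\alpha},\qquad\eta\in\mathsf H. \tag{5}$$

Replacing $P$ by $P_n$ likewise defines $\hat{\mathbf m}_\beta$, $\hat{\mathbf v}_\beta$ and $\hat{\mathcal M}$, and (4) holds for these objects. The SAA algorithm iterates $\hat{\mathcal M}$. We write $\hat L=\hat\ell^{1/(1-\alpha)}$, which estimates $\exp(-D_\alpha(q_\eta\|p))$. Condition (2) then reads $\hat L(\eta)>\Pi_n$.

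**A finite-sample certificate.** Let $n\ge d$, and let $T$ be the $d$-th largest of the weights $w(y_i)$. Define the clipped density

$$\bar q_\eta\propto q_\diamond\cdot\min\Big(\hat L(\eta)\frac{e_\eta}{P_ne_\eta},\,T\Big).$$

It is proper even when $\eta\notin E$.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\lambda=36\ln(2n+1)+4\ln(8/\delta)$. With probability at least $1-\delta$, every $\eta\in\mathsf H$ satisfies*

$$\exp\big(-D_\alpha(\bar q_\eta\|p)\big)\ \ge\ \hat L(\eta)\left(1-\frac5{1-\alpha}\sqrt{\frac{\lambda\,\Pi_n}{\hat L(\eta)}}\right).$$

Thus, whenever (2) holds with a logarithmic margin, the clipped density is nearly as good as the discretized objective claims, however $\eta$ was selected. The proof is in Appendix C.2. It combines clipping, in the spirit of [Ionides, 2008], with relative deviation bounds, which [Cortes et al., 2010] applied to importance weighting.

## 4 SAMPLE-SIZE GUARANTEES

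### 4.1 Assumptions

**(H1)** For all $u\ne0$ and $x\in\mathbb R$, $\nu(\{\langle u,S\rangle=x\})=0$.

**(H2)** Each $y\in\mathsf Y$ is the unique maximizer of $\langle u,S\rangle$ for some $u\in\mathsf H$.

**(H3)** $Pw^s<\infty$ for some $s>1$.

**(H4)** $p\notin\mathcal Q$, and $\ell$ has a unique global maximizer $\eta_\star$, at which its Hessian is nonsingular.

Assumptions (H1) and (H2) hold for Gaussians with free mean and free diagonal or full covariance. They also hold for the Gamma, Beta, Dirichlet and von Mises-Fisher families (Appendix B). We write

$$q_\star=q_{\eta_\star},\qquad\pi_\star=\pi_{\alpha,\eta_\star},\qquad\ell_\star=\ell(\eta_\star),\qquad\Delta=D_\alpha(q_\star\|p)=-\frac{\ln\ell_\star}{1-\alpha}>0 .$$

**Product model.** As in [Geffner and Domke, 2021, Andrade, 2026], we model high dimension by products. On $\mathsf Y^N$, the target is $p^{\otimes N}$ and the proposal is $q_\diamond^{\otimes N}$. The family consists of the densities $\bigotimes_jq_{\theta_j}$, so each block has its own parameter. The discretized objective is a function of $\theta=(\theta_1,\dots,\theta_N)\in\mathsf H^N$.

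We keep the notation $P,S,e_\theta,f_\theta,\hat\ell,\mathcal M$ and so on for this model. We set $W=w^{\otimes N}$ and $\theta_\star=(\eta_\star,\dots,\eta_\star)$. The quality of a parameter is measured by its *efficiency*

$$\mathcal E(\theta)=\prod_{j=1}^N\frac{\ell(\theta_j)}{\ell_\star}\in[0,1]. \tag{6}$$

Its excess Rényi divergence, summed over all blocks, is $-\ln\mathcal E(\theta)/(1-\alpha)$.

We take $n=\lceil e^{cN}\rceil$ with $c>0$ fixed, and let $N\to\infty$. The abbreviation w.h.p. means "with probability tending to one".

### 4.2 Main theorems

The two thresholds are

$$c_{\rm loc}=\mathrm{KL}(\pi_\star\|q_\diamond),\qquad c_{\rm glob}=\inf_{s>1}\Big\{D_s(p\|q_\diamond)+\frac s{s-1}\,\Delta\Big\}. \tag{7}$$

They are finite, and Appendix C.1 shows that

$$\mathrm{KL}(q_\star\|q_\diamond)<c_{\rm loc}<c_{\rm glob},\qquad c_{\rm glob}\ge\mathrm{KL}(p\|q_\diamond)+\Delta. \tag{8}$$

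Let $\omega(\theta)$ be the largest normalized weight in $\hat{\mathbf m}_\alpha(\theta)$. We will consider the constraint

$$\omega(\theta):=\frac{\max_i\,(e_\theta^\alpha W^{1-\alpha})(y_i)}{\sum_i\,(e_\theta^\alpha W^{1-\alpha})(y_i)}\ \le\ \exp(-N^{4/5}). \tag{9}$$

A random parameter $\hat\theta$ is an *approximate maximizer* over a set $\Theta$ if $\hat\theta\in\Theta$ w.h.p. and $\hat\ell(\hat\theta)/\sup_\Theta\hat\ell\to1$ in probability. Exact maximizers are a special case.

**Theorem 2.** *Assume (H1)–(H4), and let $\hat\theta$ be an approximate maximizer over $\mathsf H^N$.*

*(i) If $c>c_{\rm glob}$, then $\mathcal E(\hat\theta)\to1$ in probability.*

*(ii) If $c<c_{\rm glob}$, then $\mathcal E(\hat\theta)\to0$ in probability.*

*(iii) If $c>c_{\rm loc}$, then every approximate maximizer $\tilde\theta$ over the set defined by (9) satisfies $\mathcal E(\tilde\theta)\to1$ in probability.*

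**Theorem 3.** *Assume (H1), (H3) and (H4).*

*(i) Suppose that the exact iterates $\eta_{k+1}=\mathcal M(\eta_k)$ converge to $\eta_\star$, and that $c>\sup_k\mathrm{KL}(\pi_{\alpha,\eta_k}\|q_\diamond)$. Then, for some $\varepsilon>0$, the SAA iterates started at $(\eta_0,\dots,\eta_0)$ w.h.p. converge geometrically to a strict local maximizer $\hat\theta$ of $\hat\ell$ with $\|\hat\theta-\theta_\star\|\le e^{-\varepsilon N}$. In particular, $\mathcal E(\hat\theta)\to1$ in probability. If $c>c_{\rm loc}$, the hypotheses hold for all $\eta_0$ in a neighborhood of $\eta_\star$ that does not depend on $N$.*

*(ii) Suppose that $\eta_\diamond\ne\eta_\star$. For all but finitely many $c\in(0,c_{\rm loc})$, and for every $x>0$, w.h.p. no critical point of $\hat\ell$ has efficiency at least $x$.*

We make three remarks.

- By (8), global SAA needs exponentially more samples than importance sampling of $p^{\otimes N}$ from the same proposal. By the time its solution is reliable, the sample already estimates expectations of bounded functions under the exact target.
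- Misspecification causes this cost. If $p\in\mathcal Q$, Hölder's inequality gives $\hat\ell\le(P_nW)^{1-\alpha}$, with equality exactly when $e_\theta\propto W$ on the sample. Under (H1), $dN+1$ samples then recover the target. Any fixed misspecification raises the exponent $c$ from $0$ to more than $\mathrm{KL}(p\|q_\diamond)$.
- If the infimum in (7) is attained in the interior of $\{s:D_s(p\|q_\diamond)<\infty\}$, then $c_{\rm glob}=\max\{\mathrm{KL}(\mu\|q_\diamond):\mathrm{KL}(\mu\|p)\le\Delta\}$. The sample must then be large enough to importance-sample the product $\mu^{\otimes N}$ for every $\mu$ within divergence $\Delta$ of the target.

### 4.3 Proof outline and key insights

Theorem 3-(i) only requires control of $\hat\ell$ near finitely many deterministic points. The other statements raise two questions.

**(Q1)** Why is the true optimum beaten below $c_{\rm glob}$?

Let $M_n=\max_iW(y_i)/n$. Under (H2), the family can concentrate on the heaviest sample, so $\sup\hat L\ge M_n$. Above $c_{\rm loc}$, the true optimum scores $\hat L(\theta_\star)\approx e^{-\Delta N}$. The heaviest sample therefore wins until $M_n$ falls below this exponentially small value, which happens at $c_{\rm glob}$. Below $c_{\rm loc}$, the sums in (5) are themselves inaccurate. We evaluate them by the moment method for the random energy model [Derrida, 1981], made uniform over all efficient parameters.

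**(Q2)** Why is there no other way to overfit?

This is the main difficulty. The denominator of (5) can underestimate its expectation by an exponential factor, and this expectation is infinite outside $E^N$. The next result shows that such errors cannot produce a competitive value of $\hat\ell$ unless some weight is large.

**Theorem 4.** *Assume (H1) and (H3), let $\ell_\star=\max\ell$, and let $c>0$. There is a sequence $\varepsilon_N\to0$ such that, w.h.p., every $\theta\in\mathsf H^N$ satisfying (9) also satisfies*

$$\hat\ell(\theta)\le\big(\mathcal E(\theta)+\varepsilon_N\big)\,\ell_\star^N .$$

The proof first bounds $\hat\ell(\theta)$ by a population quantity involving a clipped version of $e_\theta$. Clipping couples the blocks, so it could conceivably improve on every product density. We rule this out by showing that either the clipping removes little mass, or a tempered parameter does much better.

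### 4.4 Condition (2) for the product model

Here $M_n\le\Pi_n\le dN\,M_n$. The next result therefore shows that $c_{\rm glob}$ is also the exact threshold for (2) at the optimum.

**Proposition 1.** *Assume (H1), (H3) and (H4).*

*(i) If $c>c_{\rm glob}$, there is $\varepsilon>0$ such that $\hat L(\theta_\star)\ge e^{\varepsilon N}M_n$ w.h.p.*

*(ii) If $c<c_{\rm glob}$, there is $\varepsilon>0$ such that, for every $x\in(0,1)$, w.h.p. all $\theta$ with $\mathcal E(\theta)\ge x$ satisfy $\hat L(\theta)\le e^{-\varepsilon N}M_n$.*

Between the two thresholds, a well-initialized algorithm succeeds although (2) fails at every efficient parameter. This is consistent with the observations of [Bertholom et al., 2026].

## 5 ILLUSTRATION

### 5.1 Toy example with Gaussian distributions

Let $p$ be a centered bivariate Gaussian whose precision matrix has unit diagonal and off-diagonal entry $r\in(0,1)$. Let $\mathcal Q$ be the diagonal Gaussian family, and take $\alpha=1/2$. We use the optimal approximation itself as the proposal, $q_\diamond=q_\star$. With $k=\mathrm{KL}(p\|q_\diamond)=(1-r^2)^{-1/2}-1$, Appendix B gives

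$$c_{\rm loc}=\tfrac12\ln(1+k/2),\qquad c_{\rm glob}=\inf_s\frac{s\ln(1+k/2)-\frac12\ln\big(1-2ks(s-1)\big)}{s-1},$$

where $s>1$ and $2ks(s-1)<1$.

| $r$ | local SAA: $c_{\rm loc}$ | importance sampling: $k$ | global SAA: $c_{\rm glob}$ |
|---|---|---|---|
| 0.28 | 0.010 | 0.042 | 0.124 |
| 0.60 | 0.059 | 0.250 | 0.818 |
| 0.80 | 0.144 | 0.667 | 2.470 |

As $r\to0$, we have $c_{\rm loc}\sim k/4$ and $c_{\rm glob}\sim(3/2+\sqrt2)k$. If importance sampling needs $n_0$ samples, then about $n_0^{1/4}$ keep the SAA iterates near the optimum. About $n_0^{2.91}$ are needed before their limit becomes the global maximizer.

### 5.2 Practical considerations

A higher value of $\hat\ell$ is not by itself evidence of a better approximation. Theorems 1 and 4 suggest checking $\Pi_n/\hat L$ or $\omega$ before comparing runs by their objective values. The largest weight is the diagnostic of [Chatterjee and Diaconis, 2018], and effective sample sizes are used as a safeguard for SAA by [Zimmermann et al., 2024]. Theorem 2 shows that a safeguard of this kind lowers the sample-size exponent.

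The sharp thresholds are proved only for product models, and the cutoff in (9) is asymptotic and has not been tuned. We leave open the behavior exactly at the thresholds and in the cases excluded from Theorem 3-(ii).

## References

[Andrade, 2026] Andrade, D. (2026). Annealed adaptive Rényi divergence for high-dimensional variational inference. *arXiv:2612.19714*.

[Beh et al., 2025] Beh, J., Morio, J., and Simatos, F. (2025). Phase transition for conditional covariance matrices estimated by importance sampling, and implications for cross-entropy schemes in high dimension. *arXiv:2511.11351*.

[Bertholom et al., 2024] Bertholom, F., Douc, R., and Roueff, F. (2024). Asymptotics of alpha-divergence variational inference algorithms with exponential families. In *NeurIPS*.

[Bertholom et al., 2026] Bertholom, F., Roueff, F., and Douc, R. (2026). Sample average approximation for alpha-divergence variational inference with exponential convergence guarantees. In *AISTATS*, PMLR 300.

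[Boucheron et al., 2005] Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

[Brown, 1986] Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. IMS.

[Burroni et al., 2024] Burroni, J., Domke, J., and Sheldon, D. (2024). Sample average approximation for black-box variational inference. In *UAI*.

[Cerf and Petit, 2011] Cerf, R. and Petit, P. (2011). A short proof of Cramér's theorem in $\mathbb R$. *American Mathematical Monthly*, 118(10):925–931.

[Chatterjee and Diaconis, 2018] Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, 28(2):1099–1135.

[Cortes et al., 2010] Cortes, C., Mansour, Y., and Mohri, M. (2010). Learning bounds for importance weighting. In *NeurIPS*.

[Daudel et al., 2023] Daudel, K., Douc, R., and Roueff, F. (2023). Monotonic alpha-divergence minimisation for variational inference. *JMLR*, 24(62):1–76.

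[Daudel and Roueff, 2024] Daudel, K. and Roueff, F. (2024). Learning with importance weighted variational inference. *arXiv:2410.12035*.

[Derrida, 1981] Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626.

[Geffner and Domke, 2021] Geffner, T. and Domke, J. (2021). On the difficulty of unbiased alpha divergence minimization. In *ICML*.

[Giordano et al., 2024] Giordano, R., Ingram, M., and Broderick, T. (2024). Black box variational inference with a deterministic objective. *JMLR*, 25(18):1–39.

[Ionides, 2008] Ionides, E. L. (2008). Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17(2):295–311.

[Metelli et al., 2018] Metelli, A. M., Papini, M., Faccio, F., and Restelli, M. (2018). Policy optimization via importance sampling. In *NeurIPS*.

[von Bahr and Esseen, 1965] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1):299–303.

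[Zimmermann et al., 2024] Zimmermann, H., Naesseth, C. A., and van de Meent, J.-W. (2024). VISA: Variational inference with sequential sample-average approximations. *arXiv:2403.09429*.

---

# Supplementary Materials

## A SOME STANDARD FACTS

We write $\|\cdot\|_s$ for the norm of $L^s(P)$, and $|S|_1$ for the sum of the absolute values of the coordinates of $S$.

**(F1)** If $K\subset E$ is compact, then $\sup_{\eta\in K}f_\eta\in L^s(P)$ for some $s>1$. Indeed, $K$ lies in the convex hull of finitely many $\zeta_i\in E$, so $e_\eta\le\sum_ie_{\zeta_i}$ on $K$, and $E$ is open. Openness also gives $Pe^{r|S|_1}<\infty$ for small $r>0$. Under (H3), Hölder's inequality then yields $s>1$ and $r>0$ such that

$$\sup_{\eta\in K}f_\eta^\beta\,w^{1-\beta}e^{r|S|_1}\in L^s(P),\qquad\beta\in\{\alpha,1\}.$$

In particular, $\eta\mapsto\mathrm{KL}(\pi_{\beta,\eta}\|q_\diamond)$ is finite and continuous on $E$.

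**(F2)** The map $\mathbf m_1$ is a bijection from $E$ onto the interior of the convex support of $S$ [Brown, 1986, Theorem 3.6]. If $\mu$ is a probability equivalent to $\nu$ and $\mu\|S\|<\infty$, then $\mu S$ lies in this interior. Hence a unique $q\in\mathcal Q$ satisfies $qS=\mu S$. Since $\ln(q/q_\diamond)$ is affine in $S$,

$$\mathrm{KL}(\mu\|q_\diamond)=\mathrm{KL}(\mu\|q)+\mathrm{KL}(q\|q_\diamond). \tag{10}$$

**(F3)** Suppose that a class $\mathcal C$ of sets has at most $\mathbb S$ traces on any $2n$ points. Let $\kappa=4[\ln\mathbb S+\ln(8/\delta)]/n$. With probability at least $1-\delta$, all $C\in\mathcal C$ satisfy

$$P(C)-P_n(C)\le\sqrt{\kappa P(C)}\qquad\text{and}\qquad P_n(C)-P(C)\le\sqrt{\kappa P_n(C)}.$$

See [Boucheron et al., 2005, Theorem 5.1].

**(F4)** For independent centered variables and $1\le s\le2$, we have $\mathbb E|\sum_iX_i|^s\le2\sum_i\mathbb E|X_i|^s$ [von Bahr and Esseen, 1965]. Hence $\mathbb E|(P_n-P)g|\le4n^{1/s-1}\|g\|_s$.

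**(F5)** For i.i.d. real variables and any $x\in\mathbb R$, Cramér's theorem [Cerf and Petit, 2011] states that

$$\frac1N\ln\mathbb P(X_1+\dots+X_N\ge Nx)\longrightarrow-\sup_{s\ge0}\big(sx-\ln\mathbb Ee^{sX_1}\big).$$

## B EXAMPLES

**Common families.** For the families of Section 4.1, each $\langle u,S\rangle$ with $u\ne0$ is a nonconstant analytic function on a connected manifold. Its level sets are therefore null, which is (H1). For (H2), the following functions of $y'$ are affine in $S(y')$ and maximized only at $y'=y$:

- Gaussian: $-\|y'-y\|^2$.
- Gamma: $y\ln y'-y'$.
- Beta and Dirichlet, written on the simplex: $\sum_ky_k\ln y_k'$.
- von Mises-Fisher: $\langle y,y'\rangle$.

**The toy example.** Let $\Lambda$ be the precision matrix of $p$, and let $\varsigma=\sqrt{1-r^2}$. If $q$ has mean $m$ and precision $\mathrm{diag}(a_1,a_2)$, then

$$\ell^2=\frac{4\varsigma\sqrt{a_1a_2}}{a_1a_2+a_1+a_2+\varsigma^2}\,\exp\Big(-\tfrac12m^\top\big(\Lambda^{-1}+\mathrm{diag}(a_1,a_2)^{-1}\big)^{-1}m\Big).$$

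The logarithm of the first factor has a negative definite Hessian in $(\ln a_1,\ln a_2)$. Thus (H4) holds, with $m=0$ and $a_1=a_2=\varsigma$. For $q_\diamond=q_\star$, Gaussian integration gives

$$k=\frac1\varsigma-1,\qquad\Delta=\ln\Big(1+\frac k2\Big),\qquad c_{\rm loc}=\frac\Delta2,\qquad Pw^s=\big(1-2ks(s-1)\big)^{-1/2}.$$

The last formula also verifies (H3).

## C PROOFS

### C.1 Comparison of the thresholds

Let $\psi(s)=\ln Pw^s$, so that $c_{\rm glob}=\inf_{s>1}(\psi(s)+s\Delta)/(s-1)$. The definition of $\pi_\star$ gives

$$\alpha\,\mathrm{KL}(\pi_\star\|q_\star)+(1-\alpha)\,\mathrm{KL}(\pi_\star\|p)=(1-\alpha)\Delta .$$

Since $\pi_\star\ne q_\star$, the number $\gamma=\Delta-\mathrm{KL}(\pi_\star\|p)$ is positive. Jensen's inequality gives $\psi(s)\ge s\,\pi_\star(\ln w)-c_{\rm loc}$, and $\pi_\star(\ln w)=c_{\rm loc}-\Delta+\gamma$. Therefore

$$\psi(s)+s\Delta\ge(s-1)c_{\rm loc}+s\gamma,\qquad s\ge0. \tag{11}$$

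This proves $c_{\rm glob}\ge c_{\rm loc}+\gamma$. By (4), $\pi_\star S=q_\star S$, so (10) gives $\mathrm{KL}(q_\star\|q_\diamond)<c_{\rm loc}$. The last inequality in (8) follows from $D_s\ge\mathrm{KL}$ for $s>1$.

We also justify the third remark of Section 4.2. Jensen's inequality gives $(s-1)\mu(\ln w)\le\mathrm{KL}(\mu\|p)+\psi(s)$. Hence $\mathrm{KL}(\mu\|p)\le\Delta$ implies $\mathrm{KL}(\mu\|q_\diamond)\le c_{\rm glob}$. At an interior minimizer $s$, the first-order condition is $(s-1)\psi'(s)-\psi(s)=\Delta$. The probability $\mu\propto w^sP$ then achieves equality in both bounds.

### C.2 The finite-sample certificate

Let $\mathcal C$ be the class of preimages under $(S,\ln w)$ of intersections of at most three half-spaces of $\mathbb R^{d+1}$, open or closed.

**Lemma 1.** *Let $\kappa=d\lambda/n$, with $\lambda$ as in Theorem 1. With probability at least $1-\delta$, for every $B>0$ and every $g:\mathsf Y\to[0,B]$ whose sets $\{g>t\}$ belong to $\mathcal C$,*

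$$\big|\sqrt{Pg}-\sqrt{P_ng}\big|\le\sqrt{\kappa B}.$$

*Proof.* Half-spaces of $\mathbb R^{d+1}$ have Vapnik-Chervonenkis dimension $d+2\le3d$. By Sauer's lemma, we may take $\mathbb S=(2n+1)^{9d}$ in (F3). This gives $|\sqrt{P(C)}-\sqrt{P_n(C)}|\le\sqrt\kappa$ on $\mathcal C$. Now apply the triangle inequality in $L^2(0,B)$ to $t\mapsto\sqrt{P(g>t)}$ and $t\mapsto\sqrt{P_n(g>t)}$. □

*Proof of Theorem 1.* Work on the event of Lemma 1. Write $\hat L=\hat L(\eta)$ and $f=\hat L\,e_\eta/P_ne_\eta$. Then

$$P_nf=P_n(f^\alpha w^{1-\alpha})=\hat L .$$

Let $\phi(a,b)=a^\alpha b^{1-\alpha}-\alpha a$. As a function of $a$, it increases from $0$ to $(1-\alpha)b$ on $[0,b]$, and decreases afterwards. Set $\bar f=f\wedge T$ and $\bar w=w\wedge T$.

Where $w\le T$, we have $\phi(f,w)\le\phi(\bar f,\bar w)$. Where $w>T$, we have $\phi(f,w)\le(1-\alpha)w$ and $\phi(\bar f,\bar w)\ge0$. Fewer than $d$ samples satisfy $w>T$, so

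$$(1-\alpha)\hat L=P_n\phi(f,w)\le P_n\phi(\bar f,\bar w)+(1-\alpha)\Pi_n .$$

Lemma 1 applies with $B=T$ to $\bar f$ and to

$$\bar f^\alpha\bar w^{1-\alpha}=\min\big(f^\alpha w^{1-\alpha},\ f^\alpha T^{1-\alpha},\ T^\alpha w^{1-\alpha},\ T\big).$$

Both functions have empirical mean at most $\hat L$. Consequently,

$$P_n\phi(\bar f,\bar w)\le P\phi(\bar f,\bar w)+4\sqrt{\kappa T\hat L}+\alpha\kappa T .$$

By Young's inequality,

$$P\phi(\bar f,\bar w)\le\mathcal L(\bar f)(P\bar f)^\alpha-\alpha P\bar f\le(1-\alpha)\,\mathcal L(\bar f)^{1/(1-\alpha)} .$$

Since $T\le n\Pi_n/d$, we have $\kappa T\le\lambda\Pi_n$. With $x=\sqrt{\lambda\Pi_n/\hat L}$, these bounds give

$$\exp\big(-D_\alpha(\bar q_\eta\|p)\big)=\mathcal L(\bar f)^{1/(1-\alpha)}\ge\hat L\Big(1-\frac{4x+x^2}{1-\alpha}\Big).$$

This proves the claim when $x\le1$. When $x>1$, the claimed lower bound is negative. □

### C.3 Local properties of the objective and the iteration map

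**Lemma 2.** *Assume (H3). Let $\eta\in E$ and $\beta\in\{\alpha,1\}$ satisfy $\mathrm{KL}(\pi_{\beta,\eta}\|q_\diamond)<c$. Put $b=\pi_{\beta,\eta}/q_\diamond$ and $B=b^{\otimes N}$. There are $r,\varepsilon>0$ such that, w.h.p., $\max_iB(y_i)\le ne^{-\varepsilon N}$, and the function*

$$F(z)=\ln\frac{P_n(Be^{\langle z,S\rangle})}{P(Be^{\langle z,S\rangle})}$$

*and its first and second partial derivatives are bounded in absolute value by $e^{-\varepsilon N}$ on $[-r,r]^{dN}$.*

*Proof.* By (F1), we can choose $s\in(1,2]$ and $r_0>0$ such that $\|be^{r_0|S|_1}\|_s<\infty$ and $D_s(\pi_{\beta,\eta}\|q_\diamond)<c$. The second condition means $\ln\|b\|_s<c(1-1/s)$. By Markov's inequality,

$$\mathbb P\big(\max_iB(y_i)>ne^{-\varepsilon N}\big)\le n^{1-s}e^{s\varepsilon N}\|b\|_s^{sN},$$

which tends to zero for small $\varepsilon$.

Now let $z$ range over the complex polydisc of radius $2r<r_0$ in $\mathbb C^{dN}$. Expand the exponential and apply (F4) to each coefficient. The $L^s$ norms factorize over the blocks, so

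$$\mathbb E\sup_z\big|(P_n-P)(Be^{\langle z,S\rangle})\big|\le4n^{1/s-1}\Big(\sum_{k\in\mathbb N^d}\frac{(2r)^{|k|}}{k!}\|bS^k\|_s\Big)^N .$$

Since $|S^k|\le k!\,r_0^{-|k|}e^{r_0|S|_1}$, the series converges, and it tends to $\|b\|_s$ as $r\to0$. Hence there is $\varepsilon>0$ such that, for each small $r$, the supremum is at most $e^{-3\varepsilon N}$ w.h.p.

Reduce $r$ so that the one-block integral satisfies $|P(be^{\langle z,S\rangle})|\ge e^{-\varepsilon}$ on the polydisc of radius $2r$ in $\mathbb C^d$. The ratio defining $F$ is then within $e^{-2\varepsilon N}$ of $1$. Thus $F$ is holomorphic and bounded by $2e^{-2\varepsilon N}$. Cauchy's estimates bound its derivatives on the polydisc of radius $r$. □

If $c>c_{\rm loc}$, then by (8) the lemma applies at $\eta_\star$ for both values of $\beta$. For some $\varepsilon>0$, it gives

$$\hat\ell(\theta_\star)/\ell_\star^N\to1\ \text{ in probability},\qquad\omega(\theta_\star)\le e^{-\varepsilon N}\ \text{ w.h.p.} \tag{12}$$

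*Proof of Theorem 3-(i).* Balls refer to the norm $\max_j\|\mathbf v_1(\eta_\star)^{1/2}\theta_j\|$, and their radii do not depend on $N$. We call a quantity *negligible* if, for some $\varepsilon>0$, its norm is at most $e^{-\varepsilon N}$ w.h.p. Polynomial factors in $N$, such as those arising from changes of norm, do not affect this property.

**Step 1.** *Let $\zeta\in E$ satisfy $\mathrm{KL}(\pi_{\alpha,\zeta}\|q_\diamond)<c$. Then $\hat{\mathcal M}-\mathcal M$ and its Jacobian are uniformly negligible on a ball $\mathsf B$ around $(\zeta,\dots,\zeta)$.*

Let $\zeta'=\mathcal M(\zeta)$. By (10), $\mathrm{KL}(q_{\zeta'}\|q_\diamond)<c$. Lemma 2 shows that $\hat{\mathbf m}_\alpha-\mathbf m_\alpha$ and $\hat{\mathbf v}_\alpha-\mathbf v_\alpha$ are negligible on a ball $\mathsf B$. It gives the same for $\hat{\mathbf m}_1-\mathbf m_1$ and $\hat{\mathbf v}_1-\mathbf v_1$ on a ball $\mathsf B'$ around $(\zeta',\dots,\zeta')$. Since $\mathcal M$ acts block by block, we can shrink $\mathsf B$ so that its image lies in the ball concentric with $\mathsf B'$ of half the radius.

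For $\theta\in\mathsf B$, consider the convex function

$$\theta'\mapsto\ln P_ne_{\theta'}-\langle\theta',\hat{\mathbf m}_\alpha(\theta)\rangle .$$

W.h.p., its Hessian on $\mathsf B'$ is bounded below by a fixed positive multiple of the identity. Its gradient at $\mathcal M(\theta)$ is negligible. It therefore has a unique minimizer, $\hat{\mathcal M}(\theta)$, at negligible distance from $\mathcal M(\theta)$. The Jacobian of $\hat{\mathcal M}$ is $\alpha\,\hat{\mathbf v}_1(\hat{\mathcal M}(\theta))^{-1}\hat{\mathbf v}_\alpha(\theta)$, so it differs negligibly from that of $\mathcal M$.

**Step 2.** *Contraction near $\theta_\star$.*

By the continuity in (F1), the hypothesis implies $c>c_{\rm loc}$. Step 1 therefore applies at $\eta_\star$. By (4) and (H4), $0\prec\alpha\mathbf v_\alpha(\eta_\star)\prec\mathbf v_1(\eta_\star)$. Hence the Jacobian of $\mathcal M$ at $\theta_\star$ has operator norm less than $1$, independently of $N$.

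It follows that, w.h.p., $\hat{\mathcal M}$ is $\rho$-Lipschitz on a closed ball $\mathsf B_\star$ around $\theta_\star$, for a fixed $\rho<1$. Since it moves $\theta_\star$ negligibly, it maps $\mathsf B_\star$ into itself. Its iterates in $\mathsf B_\star$ converge geometrically to a fixed point $\hat\theta$, and $\hat\theta-\theta_\star$ is negligible. By the empirical version of (4), $\hat\theta$ is a critical point with negative definite Hessian.

**Step 3.** *Entering $\mathsf B_\star$.*

The exact iterates enter the interior of $\mathsf B_\star$ after a number of steps $k_0$ that does not depend on $N$. Apply Step 1 at $\eta_0,\dots,\eta_{k_0-1}$. By induction, the $k_0$-th SAA iterate is at negligible distance from the exact one, so it lies in $\mathsf B_\star$ w.h.p.

Finally, suppose that $c>c_{\rm loc}$. On a small closed ball around $\eta_\star$, the map $\mathcal M$ is a contraction and $\sup_\eta\mathrm{KL}(\pi_{\alpha,\eta}\|q_\diamond)<c$. This proves the last assertion. □

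### C.4 Behavior of the objective over the whole parameter space

This section assumes (H1) and (H3). We begin with a single block. For $\eta\in\mathsf H$, let $\mathcal T_R(\eta)$ be the set of positive multiples of functions $e_\eta\wedge t$, where $0<t<\infty$ and $P(e_\eta>t)\le1/R$. The first part of the next lemma is a clipped counterpart of [Bertholom et al., 2026, Theorem 4].

**Lemma 3.**

*(i) For each $x>0$, there is a compact $K\subset E$ such that, for large $R$, we have $\mathcal L(h)\le x$ whenever $\eta\in\mathsf H\setminus K$ and $h\in\mathcal T_R(\eta)$. In particular, $\ell\le x$ outside $K$.*

*(ii) For each compact $K\subset E$, there are $C,a>0$ such that, for large $R$, we have $\mathcal L(h)\le(1+CR^{-a})\ell(\eta)$ whenever $\eta\in K$ and $h\in\mathcal T_R(\eta)$.*

*Proof.* (i) Suppose that the claim fails. Then there are $\eta_k$ leaving every compact subset of $E$, and $t_k$ with $P(e_{\eta_k}>t_k)\to0$, such that $\mathcal L(h_k)>x$ for

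$$h_k=\frac{e_{\eta_k}\wedge t_k}{P(e_{\eta_k}\wedge t_k)} .$$

We show that $h_k\to0$ in $P$-probability along a subsequence. After extraction, there are two cases.

In the first case, $\eta_k\to\eta\notin E$. Then $e_{\eta_k}\wedge t_k\to e_\eta$ in probability, and $Pe_\eta=\infty$. By Fatou's lemma, the denominator of $h_k$ tends to infinity, which gives the claim.

In the second case, $\eta_k-\eta_\diamond=r_ku_k$, with $r_k\to\infty$ and unit vectors $u_k\to u$. Fix $\varepsilon\in(0,1)$. On the set $\{\varepsilon<h_k\le1/\varepsilon,\ e_{\eta_k}\le t_k\}$, the variable $\langle u_k,S\rangle$ lies in a deterministic interval of length $2\ln(1/\varepsilon)/r_k$. By (H1), its distribution function converges to a continuous limit, hence uniformly. The probability of this set therefore tends to zero. Since $P(h_k>1/\varepsilon)\le\varepsilon$, we get $\limsup_kP(h_k>\varepsilon)\le\varepsilon$ for every $\varepsilon$, which again gives the claim.

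In both cases, Hölder's inequality yields

$$\mathcal L(h_k)\le\varepsilon^\alpha+\big(P(w\mathbb 1_{\{h_k>\varepsilon\}})\big)^{1-\alpha}\longrightarrow\varepsilon^\alpha,$$

a contradiction for small $\varepsilon$. The assertion about $\ell$ follows by letting $t\to\infty$.

(ii) Write $h=f_\eta\wedge t$ with $P(f_\eta>t)\le1/R$. With $s$ given by (F1), Hölder's inequality gives $Ph\ge1-\|f_\eta\|_sR^{1/s-1}$. Moreover, $P(h^\alpha w^{1-\alpha})\le\ell(\eta)$. □

We return to the product model and set

$$G=\tfrac13N^{4/5},\qquad R=\exp(\ln^2N).$$

Let $g\ge0$ be a function of the blocks in $I\subseteq\{1,\dots,N\}$ that is not almost surely zero. Writing $W_I$ for the product of $w$ over these blocks, define

$$\Gamma(g)=\sup_{t>0}\frac{P\big(g^\alpha W_I^{1-\alpha}\,\mathbb 1\{g\le te^{-G}\}\big)}{\big(P(g\wedge t)\big)^\alpha}. \tag{13}$$

We also use $W_I$ in the definition of $\mathcal L(g)$. Both functionals are invariant under rescaling of $g$.

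**Lemma 4.** *Uniformly over $I$ and over products $h=\bigotimes_{j\in I}h_j$ with $0<h_j\le R$ and $Ph_j=1$,*

$$\Gamma(h)\le(1+o(1))\,\mathcal L(h)+o(1)\sup_{0\le s\le1}\mathcal L(h^s).$$

*Proof.* Fix $t>0$, and set

$$Z=\ln(h/t),\qquad\Lambda(s)=\ln Pe^{sZ},\qquad D=P(e^Z\wedge1).$$

On $\{Z\le-G\}$, we have $e^Z\le e^{-(1-s)G}e^{sZ}$ for all $s\in[0,1]$. The ratio in (13) is therefore at most

$$\xi(s)^\alpha\,\mathcal L(h^s),\qquad\text{where }\ \xi(s)=e^{\Lambda(s)-(1-s)G}/D. \tag{14}$$

Let $Q_s\propto h^sP$. This is a product probability whose factors have densities $b_j=h_j^s/Ph_j^s$. Since $h_j^s\ge R^{s-1}h_j$, we have $b_j\le R$, and so $P(b_j\ln^2b_j)\le1+\ln^2R$. Hence

$$\mathrm{Var}_{Q_s}(sZ)\le\sigma^2:=N(1+\ln^2R).$$

In particular, $s^2\Lambda''(s)\le\sigma^2$ on $(0,1]$.

Put $\delta=1/\ln N$ and $\chi(s)=Q_s(Z\ge0)$. The function $\chi$ is continuous on $[0,1]$, so one of the following cases occurs.

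**Case 1: $\chi(1)\le\delta$.** Then $D\ge(1-\delta)e^{\Lambda(1)}$, so $\xi(1)\le1/(1-\delta)$.

**Case 2: $\chi(0)\ge\delta$.** Then $D\ge\delta$, so $\xi(0)\le e^{-G}/\delta\to0$.

**Case 3: $\chi(s_0)=\delta$ for some $s_0\in(0,1)$.** Let $v=\sigma/\sqrt\delta$. For large $N$, both $\{Z\ge0\}$ and $\{Z\le0\}$ have $Q_{s_0}$-probability at least $\delta$. By Chebyshev's inequality, the mean $s_0\Lambda'(s_0)$ of $s_0Z$ lies in $[-v,v]$, and $Q_{s_0}(s_0Z>3v)\le\delta/4$. Therefore

$$D\ge P(Z\ge0)=e^{\Lambda(s_0)}\,Q_{s_0}\big(e^{-s_0Z}\mathbb 1_{\{Z\ge0\}}\big)\ge\tfrac\delta2\,e^{\Lambda(s_0)-3v}.$$

Take $s=(1-\tau)s_0$ with $\tau=N^{-1/4}\le1/2$. Then $1-s\ge\tau$, and Taylor's formula gives $\Lambda(s)\le\Lambda(s_0)+v+2\tau^2\sigma^2$. Thus

$$\xi(s)\le\frac2\delta\exp\big(4v+2\tau^2\sigma^2-\tau G\big).$$

This bound tends to zero, because $v+\tau^2\sigma^2=O(\sqrt N\ln^4N)$ while $\tau G=N^{11/20}/3$.

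The three bounds depend only on $N$. Inserting them in (14) proves the lemma. □

**Lemma 5.** *Uniformly over $\theta\in\mathsf H^N$, we have $\Gamma(e_\theta)\le(\mathcal E(\theta)+o(1))\,\ell_\star^N$.*

*Proof.* Let $g_j$ be the multiple of $e_{\theta_j}$ such that $P(g_j\wedge R)=1$. It exists by continuity, since $R>1$. Put $h_j=g_j\wedge R$ and $r_j=g_j-h_j$. Then $P(r_j>0)\le1/R$. We write $h_I$ and $r_I$ for the tensor products over a set of blocks $I$.

**Step 1.** *The clipped products.*

For $s\in[0,1]$, the function $h_j^s$ belongs to $\mathcal T_R(\eta_\diamond+s(\theta_j-\eta_\diamond))$. Lemma 3 with $x=\ell_\star$ gives $\mathcal L(h_j^s)\le(1+CR^{-a})\ell_\star$. The functional $\mathcal L$ is multiplicative over blocks, and $(1+CR^{-a})^N\to1$. By Lemma 4, for large $N$ and all $I$,

$$\Gamma(h_I)\le2\ell_\star^{|I|}.$$

Now let $h$ be the product over all blocks, and fix $x>0$. Take $K$ from Lemma 3-(i) at level $x\ell_\star$. If every $\theta_j$ lies in $K$, then Lemma 3-(ii) gives $\mathcal L(h)\le(1+o(1))\mathcal E(\theta)\ell_\star^N$. Otherwise, $\mathcal L(h)\le2x\ell_\star^N$ for large $N$. Since $x$ is arbitrary, Lemma 4 yields

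$$\Gamma(h)\le(\mathcal E(\theta)+o(1))\,\ell_\star^N .$$

**Step 2.** *The remainders.*

Expand $g=\bigotimes_jg_j=\sum_Jg^J$, where $g^J=r_J\otimes h_{J^c}$, and discard the terms that vanish almost surely. We have $g^\alpha\le\sum_J(g^J)^\alpha$ and $g^J\le g$. Hence

$$\Gamma(g)\le\sum_J\Gamma(g^J).$$

To bound $\Gamma(g^J)$, condition on the blocks in $J$ and apply the definition of $\Gamma(h_{J^c})$. Hölder's inequality over the blocks in $J$ then gives

$$\Gamma(g^J)\le\Gamma(h_{J^c})\,\big(P(W_J\mathbb 1_{\{r_J>0\}})\big)^{1-\alpha}\le2\ell_\star^{N-|J|}\vartheta^{|J|},$$

where $\vartheta=(\|w\|_sR^{1/s-1})^{1-\alpha}$ and $s$ comes from (H3). Since $N\vartheta\to0$, the terms with $J\ne\emptyset$ sum to at most

$$2\ell_\star^N\big((1+\vartheta/\ell_\star)^N-1\big)=o(\ell_\star^N).$$

The term $J=\emptyset$ was bounded in Step 1, and $\Gamma(e_\theta)=\Gamma(g)$. □

*Proof of Theorem 4.* Work on the event of Lemma 1 for the product model, with $\delta=1/N$. Then $n\kappa=O(N^2)$. Let $\theta$ satisfy (9), that is, $\omega(\theta)\le e^{-3G}$. Write $\hat\ell=\hat\ell(\theta)$, and set

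$$g=\frac{e_\theta}{P_ne_\theta},\qquad V=g^\alpha W^{1-\alpha},\qquad B=ne^{-3G}\hat\ell,\qquad t=ne^{-G}.$$

Then $P_nV=\hat\ell$, and $V(y_i)\le B$ for all $i$. Since $P_ng=1$, at most $e^{2G}$ samples satisfy $g>te^{-G}$. The function

$$U=(V\wedge B)\,\mathbb 1\{g\le te^{-G}\}$$

therefore satisfies $P_nU\ge(1-e^{-G})\hat\ell$.

Lemma 1 applies to $U$ and to $g\wedge t$. It gives

$$\sqrt{PU}\ge\sqrt{\hat\ell}\,\Big(\sqrt{1-e^{-G}}-\sqrt{n\kappa e^{-3G}}\Big),\qquad\sqrt{P(g\wedge t)}\le1+\sqrt{n\kappa e^{-G}}.$$

Hence $\Gamma(e_\theta)\ge PU/(P(g\wedge t))^\alpha\ge(1-o(1))\hat\ell$, where the $o(1)$ is deterministic. Lemma 5 concludes the proof. □

### C.5 Behavior of the objective at efficient parameters

This section assumes (H1), (H3) and (H4). Fix $x\in(0,1)$ and let $\Theta_x=\{\mathcal E\ge x\}$. All terms $o_{\mathbb P}(1)$ below are uniform over $\theta\in\Theta_x$. For $\beta\in\{\alpha,1\}$ and $v\in\mathsf H$, set $b_\beta=f_{\eta_\star}^\beta w^{1-\beta}$ and

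$$\Psi_\beta(\theta,v)=\frac1N\ln P_n\Big(f_\theta^\beta\,W^{1-\beta}\,\big(e^{\langle v,S\rangle}\big)^{\otimes N}\Big).$$

Then

$$N^{-1}\ln\hat\ell(\theta)=\Psi_\alpha(\theta,0)-\alpha\Psi_1(\theta,0). \tag{15}$$

**Lemma 6.** *Let $s\in(0,1]$, let $v$ be small enough, and let $\mu$ be a probability on $\mathsf Y$ with $\mathrm{KL}(\mu\|P)<c$.*

*(i) $\Psi_\beta(\theta,v)\le s^{-1}\big[c+\ln P(b_\beta^se^{s\langle v,S\rangle})\big]-c+o_{\mathbb P}(1)$.*

*(ii) If $\|S\|$ and $\ln b_\beta$ are $\mu$-integrable, then $\Psi_\beta(\theta,0)\ge\mu(\ln b_\beta)-\mathrm{KL}(\mu\|P)-o_{\mathbb P}(1)$.*

*(iii) If $\ln w$ is $\mu$-integrable, then $N^{-1}\ln M_n\ge\mu(\ln w)-c-o_{\mathbb P}(1)$.*

*Proof.* By Lemma 3, the set $K=\{\ell\ge x\ell_\star\}$ is a compact subset of $E$, and $\Theta_x\subset K^N$. For $m\ge0$, define

$$\Phi_m=\sup_{\eta\in K}f_\eta\,\big(\ell(\eta)/\ell_\star\big)^{m},\qquad\varphi_m=\inf_{\eta\in K}f_\eta\,\big(\ell(\eta)/\ell_\star\big)^{-m}.$$

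For all $\theta\in\Theta_x$,

$$x^m\,\varphi_m^{\otimes N}\le f_\theta\le x^{-m}\,\Phi_m^{\otimes N}. \tag{16}$$

Since $\eta_\star$ is the unique maximizer of $\ell$, we have $\Phi_m\downarrow f_{\eta_\star}$ and $\varphi_m\uparrow f_{\eta_\star}$ pointwise as $m\to\infty$.

For (i), any function $a\ge0$ satisfies

$$\mathbb E\Big(\sum_ia^{\otimes N}(y_i)\Big)^s\le n\,(Pa^s)^N .$$

Apply Markov's inequality with $a=\Phi_m^\beta w^{1-\beta}e^{\langle v,S\rangle}$, and use (16). Then let $m\to\infty$, with dominated convergence justified by (F1).

For (ii) and (iii), let $a>0$ be such that $\ln a$ is $\mu$-integrable. Let $\mathsf T\subset\mathsf Y^N$ be the set on which the block averages of $\ln a$ and $\ln(\mathrm d\mu/\mathrm dP)$ are within $\varepsilon$ of their $\mu$-means. By the law of large numbers, $\mu^{\otimes N}(\mathsf T)\to1$. Hence, for large $N$,

$$P(\mathsf T)\ge\tfrac12e^{-N(\mathrm{KL}(\mu\|P)+\varepsilon)}.$$

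For small $\varepsilon$, we have $nP(\mathsf T)\to\infty$, so $P_n(\mathsf T)\ge P(\mathsf T)/2$ w.h.p. On $\mathsf T$, we have $a^{\otimes N}\ge e^{N(\mu(\ln a)-\varepsilon)}$.

Taking $a=w$ proves (iii). For (ii), take $a=\varphi_m^\beta w^{1-\beta}$ and use (16). Then let $m\to\infty$, using the bound $|\ln(\varphi_m/f_{\eta_\star})|\le C(1+\|S\|)$, which is uniform in $m$. □

For $s\in(0,1]$, let $\mu_{\beta,s}\propto b_\beta^sP$ and $k_\beta(s)=\mathrm{KL}(\mu_{\beta,s}\|P)$. The function $k_\beta$ is continuous and tends to $0$ as $s\to0$. Its derivative is $s\,\mathrm{Var}_{\mu_{\beta,s}}(\ln b_\beta)$, so it is strictly increasing unless $b_\beta$ is constant. Set

$$s_\beta=\max\{s\in(0,1]:k_\beta(s)\le c\},\qquad\mu_\beta=\mu_{\beta,s_\beta}.$$

We have $\mu_1\in\mathcal Q$. On the other hand, $\mu_\alpha\notin\mathcal Q$, since otherwise $\ln w$ would be affine in $S$ and $p$ would belong to $\mathcal Q$.

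**Lemma 7.** *Let $\bar{\mathbf m}_\beta(\theta)$ be the average of the $N$ blocks of $\hat{\mathbf m}_\beta(\theta)$. Then*

$$\Psi_\beta(\theta,0)=\mu_\beta(\ln b_\beta)-k_\beta(s_\beta)+o_{\mathbb P}(1),\qquad\bar{\mathbf m}_\beta(\theta)=\mu_\beta S+o_{\mathbb P}(1).$$

*Proof.* Either $s_\beta=1$ or $k_\beta(s_\beta)=c$. In both cases,

$$s_\beta^{-1}\big[c+\ln Pb_\beta^{s_\beta}\big]-c=\mu_\beta(\ln b_\beta)-k_\beta(s_\beta).$$

Lemma 6-(i) with $s=s_\beta$ gives the upper bound on $\Psi_\beta(\theta,0)$. Lemma 6-(ii) with $\mu=\mu_{\beta,s}$ and $s\uparrow s_\beta$ gives the lower bound.

The function $\Psi_\beta(\theta,\cdot)$ is convex, with gradient $\bar{\mathbf m}_\beta(\theta)$ at $0$. Hence, for each small $v$,

$$\langle v,\bar{\mathbf m}_\beta(\theta)\rangle\le\Psi_\beta(\theta,v)-\Psi_\beta(\theta,0)\le s_\beta^{-1}\ln\mu_\beta\big(e^{s_\beta\langle v,S\rangle}\big)+o_{\mathbb P}(1).$$

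The deterministic term on the right is $\langle v,\mu_\beta S\rangle+O(\|v\|^2)$. Take $v$ equal to $\pm\tau$ times each basis vector, divide by $\tau$, and let $\tau\downarrow0$. □

### C.6 Threshold results

*Proof of Proposition 1.* (i) Since $c>c_{\rm glob}$, there are $s>1$ and $\varepsilon>0$ such that $\psi(s)+s(\Delta+2\varepsilon)<(s-1)c$. By Markov's inequality,

$$\mathbb P\big(M_n>e^{-(\Delta+2\varepsilon)N}\big)\le n^{1-s}e^{N[\psi(s)+s(\Delta+2\varepsilon)]}\longrightarrow0 .$$

By (8) and (12), $e^{\Delta N}\hat L(\theta_\star)\to1$ in probability. This proves (i).

(ii) We distinguish two ranges of $c$.

**Case 1: $c<c_{\rm loc}$.** Write $\mu=\mu_\alpha$, so that $\mathrm{KL}(\mu\|P)=c$. By Lemma 7,

$$\Psi_\alpha(\theta,0)=\alpha\,\mu(\ln f_{\eta_\star})+(1-\alpha)\,\mu(\ln w)-c+o_{\mathbb P}(1).$$

Let $q\in\mathcal Q$ satisfy $qS=\mu S$, and put $\gamma'=\mathrm{KL}(\mu\|q)>0$. By (10), $\mathrm{KL}(q\|P)=c-\gamma'$. Moreover, $q(\ln f_{\eta_\star})=\mu(\ln f_{\eta_\star})$. Lemma 6-(ii) applied to $q$ gives

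$$\Psi_1(\theta,0)\ge\mu(\ln f_{\eta_\star})-c+\gamma'-o_{\mathbb P}(1).$$

By (15),

$$N^{-1}\ln\hat L(\theta)\le\mu(\ln w)-c-\frac{\alpha\gamma'}{1-\alpha}+o_{\mathbb P}(1).$$

Lemma 6-(iii), applied to $\mu_{\alpha,s}$ with $s\uparrow s_\alpha$, gives $N^{-1}\ln M_n\ge\mu(\ln w)-c-o_{\mathbb P}(1)$. The claim follows.

**Case 2: $c_{\rm loc}\le c<c_{\rm glob}$.** Here $s_\alpha=s_1=1$, so Lemma 7 and (15) give $N^{-1}\ln\hat L(\theta)=-\Delta+o_{\mathbb P}(1)$. It remains to bound $M_n$ from below. Let

$$H(s)=\psi(s)+s\Delta-(s-1)c .$$

On $[0,1]$, the function $H$ is continuous, $H(0)=c>0$, and $H(s)\ge s\gamma$ by (11). For $s>1$, the definition of $c_{\rm glob}$ and the bound $\psi(s)\ge0$ give

$$H(s)\ge\max\big\{(s-1)(c_{\rm glob}-c),\ \Delta-(s-1)c\big\}.$$

Hence there is $\varepsilon>0$ such that $H(s)\ge2\varepsilon(1+s)$ for all $s\ge0$. Equivalently,

$$\sup_{s\ge0}\big[s(c-\Delta+2\varepsilon)-\psi(s)\big]\le c-2\varepsilon .$$

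By (F5), $nP\big(W\ge e^{(c-\Delta+2\varepsilon)N}\big)\to\infty$. Therefore $M_n\ge\frac12e^{(-\Delta+2\varepsilon)N}$ w.h.p., which proves the claim. □

*Proof of Theorem 2.* (i) For every $\theta$, the function $g=e_\theta/P_ne_\theta$ satisfies $g(y_i)\le n$. Hence

$$\omega(\theta)\,\hat\ell(\theta)=\max_i\Big(\frac{g(y_i)}n\Big)^\alpha\Big(\frac{W(y_i)}n\Big)^{1-\alpha}\le M_n^{1-\alpha}.$$

Since $\hat\ell(\hat\theta)\ge(1-o_{\mathbb P}(1))\hat\ell(\theta_\star)$, Proposition 1-(i) shows that $\omega(\hat\theta)$ is exponentially small in $N$. Thus (9) holds at $\hat\theta$ w.h.p. By Theorem 4 and (12),

$$\mathcal E(\hat\theta)\ge\hat\ell(\hat\theta)/\ell_\star^N-\varepsilon_N\ge1-o_{\mathbb P}(1).$$

(ii) By (H1), the samples are almost surely distinct. Let $y_i$ have the largest weight. Applying (H2) to each of its blocks gives $u\in\mathsf H^N$ such that $y_i$ is the unique maximizer of $\langle u,S\rangle$. Along $\theta=tu$ with $t\to\infty$, we have $g(y_i)/n\to1$. Hence $\sup\hat L\ge M_n$. By Proposition 1-(ii), for each $x\in(0,1)$, w.h.p. $\hat\theta\notin\Theta_x$.

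(iii) By (12), $\theta_\star$ satisfies (9) w.h.p., and so $\hat\ell(\tilde\theta)\ge(1-o_{\mathbb P}(1))\ell_\star^N$. Theorem 4 concludes as in (i). □

*Proof of Theorem 3-(ii).* At a critical point of $\hat\ell$, we have $\bar{\mathbf m}_\alpha=\bar{\mathbf m}_1$. By Lemma 7, it suffices to show that $\mu_\alpha S\ne\mu_1S$ for all but finitely many $c<c_{\rm loc}$. Let $c_1=\mathrm{KL}(q_\star\|q_\diamond)$. By (8) and the hypothesis $\eta_\diamond\ne\eta_\star$, we have $0<c_1<c_{\rm loc}$.

Suppose first that $c\le c_1$. Then $\mathrm{KL}(\mu_\alpha\|P)=\mathrm{KL}(\mu_1\|P)=c$. If the two means were equal, (10) would give $\mu_\alpha=\mu_1\in\mathcal Q$, which is impossible.

Suppose now that $c_1\le c<c_{\rm loc}$. Then $\mu_1=q_\star$, and $s_\alpha=k_\alpha^{-1}(c)$ lies in $[s',1]$, where $s'=k_\alpha^{-1}(c_1)>0$. By (F1), the map

$$s\mapsto\mu_{\alpha,s}S-q_\star S$$

is analytic on an open interval containing $[s',1]$. By the first case, it does not vanish at $s'$. It therefore has finitely many zeros in $[s',1]$, and each zero excludes at most one value of $c$. □
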